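# How Much Model Size Can a Fixed Label Map Save? Tight One-Pass Bounds for In-context Learning Plateaus on a Hidden-Factor Task

Claude

*Autonomous unpublished manuscript*

## Abstract

Fu et al. (2024) observed that random label maps lengthen the plateau of in-context learning, and that three kinds of extra supervision shorten it. We construct a version of their task on which the possible saving in model size can be determined. It has a constant number of factors with $n_v$ values each, sequences of $L$ examples, and images built from linear equations in $d$ unknowns over a large finite field. A learner of size $S$ is any one-pass training procedure that retains $S$ field elements.

For $L\le d/30$ and every distribution of label maps, the critical size is $\Theta(d^2/\epsilon)$, where $\epsilon$ is the largest probability that a given value receives a given label. Above this size, $O(n_v^2d)$ sequences suffice. Below it, accuracy stays within $0.1$ of chance for $2^{\Omega(d/L)}$ sequences. Each of the three remedies therefore saves a factor $\Theta(n_v)$ in size, which is optimal on this task among methods that reveal latent variables.

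We also obtain an exact scaling law. For fixed $L<d$ with $L\nmid d$, a large enough field and $K$ cyclic label maps, the plateau has length $\Theta((K/S)^{\lfloor d/L\rfloor})$ at all sizes between a constant and $K$. The lower bounds are unconditional and cover finite-precision SGD. The matching learners are algebraic, not gradient-based.

## 1. Introduction

This paper concerns the relation between the size of a model and the length of its in-context learning plateau. Fu et al. (2024) asked whether plateaus can be overcome without enlarging the model. In their task, an image has several latent factors. Each sequence selects one factor and labels its images through a random map $m$ from factor values to labels. They call the ability to read factor values from an image the *weights component*.

**Earlier observations.** In their experiments, plateau length follows an S-shaped curve in the entropy of $m$. Three remedies shorten it: warming up on a fixed map, mixing in fixed-map data, and adding a loss on the factor values. A loss on the identity of the selected factor has little effect. With mixed data, a model of size 6.69M trained for 20 epochs is comparable to one of size 13.88M trained on random maps for 50.

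**How far can this go?** These experiments do not show whether the smaller model needed the remedy or only a better optimizer. Nor do they show whether the factor of two can be much larger. We address both questions by treating training as a streaming computation whose memory is the parameters and the optimizer state.

**The obstacle.** In our task, a factor value is the position of an object in the image, and the model must learn an object detector. A fixed label map points to the object. A random map does not, so the learner must retain patches before it knows which ones matter. We prove that compressing or combining the patches does not avoid this cost.

**Contributions.** For one-pass training on this task, under the parameter conditions of Sections 3 and 4:

**a)** We determine the critical size, up to constants, for every distribution of label maps (Theorem 4.1).

**b)** For $K$ well-spread maps, we determine the plateau length up to constants. It is a power law in size, and every positive integer occurs as its exponent (Theorem 4.2).

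**c)** We show that the three remedies each save an optimal factor $\Theta(n_v)$ in size, while the context loss saves at most a constant (Corollary 5.1).

## 2. Related works

**Plateaus of in-context learning.** Olsson et al. (2022) and Reddy (2024) connect the end of the plateau to the formation of induction heads. Chan et al. (2022) study how in-context learning depends on the data distribution. Kirsch et al. (2022) and Fu et al. (2024) shorten plateaus by biasing that distribution. These works examine particular models. Our lower bounds hold for all architectures and update rules of a given size.

**Memory bounds for learning.** Raz (2016) proved that learning a $d$-bit parity needs $\Omega(d^2)$ memory or exponentially many samples. Garg, Raz and Tal (2018) extended this to many other classes. Noiseless bounds of this kind apply to fixed and random maps alike, so they cannot separate them.

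For independent label noise of bias $\epsilon$, Garg et al. (2021) proved a bound of $\Omega(d^2/\epsilon)$. This was recently raised to the optimal $\Omega(d^2/\epsilon^2)$ (arXiv:2612.49123; see also arXiv:2612.50783). We do not improve that result. Our setting differs because the valid equations arrive in correlated groups, hidden among others in a pattern set by the label map. Proposition A.1 allows any such pattern, and it gives matching bounds on our task.

Superlinear polynomial trade-offs are known for local pseudorandom generators, with constant-factor losses in the exponent (Garg, Kothari and Raz, 2020), and for certain encryption schemes (Dai, Tessaro and Zhang, 2020). Garg et al. (2026) bound the product of memory and sample size for planted structures. To our knowledge, neither Proposition A.1 nor the laws in Section 4 were known.

**Borrowed techniques.** Tracking a learner by affine subspaces, and shrinking them to a short list, is the method of Raz (2016). Lemmas A.2 and A.3 adapt it. Lemma A.4 is the density-restoring partition of Göös, Pitassi and Watson (2017), used in the manner of presampling (Unruh, 2007). Our learners are variants of RANSAC (Fischler and Bolles, 1981). The main new step is in Appendix A.3: we run many independent planting patterns against one stream to compare an arbitrary learner with a fixed set of stored patches.

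## 3. Task Design

### 3.1 Dataset construction

We keep the label-generating process of Fu et al. and replace their images.

**Notations.** There are $n_e$ factors with $n_v\ge2$ values each, and sequences have length $L\ge2$. We treat $n_e$ as a constant. Throughout, $q\ge(20n_en_v)^4$ is a prime power. A *patch* is a pair $(a,b)\in\mathbb F_q^d\times\mathbb F_q$. A vector $w$ *satisfies* it if $\langle a,w\rangle=b$.

**Definition 3.1.** Unknown detectors $w_1,\dots,w_{n_e}\in\mathbb F_q^d$ are drawn once, independently and uniformly.

An image with factor values $v\in[n_v]^{n_e}$ is an $n_e\times n_v$ array of independent patches. The *object* of row $e$ lies in column $v^{(e)}$ and equals $(a,\langle a,w_e\rangle)$ for uniform $a$. All other patches are uniform.

To generate a sequence, draw a uniform hidden factor $e_h$, a permutation $m\sim P$ of $[n_v]$, and $L$ images with uniform factor values, all independently. Label each image by $y=m(v^{(e_h)})$.

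The setting $D_{\rm fix}$ has $P$ concentrated on one map. The setting $D_{\rm rnd}$ has $P$ uniform.

### 3.2 Analysis

The detectors play the role of the weights component. Knowing them is enough for in-context learning.

**Proposition 3.2.** Given the detectors, any one factor value of an image can be read with error at most $n_v/q$. For every test distribution of maps, the last label of a sequence can be predicted with error at most
$$(1-1/n_v)^{L-1}+n_e\,n_v!\,n_v^{-(L-1)}+n_en_vL/q .$$
This is below $0.01$ when $L=10n_en_v$.

### 3.3 Evaluation framework

**Definition 3.3.** A *learner of size $S\ge1$* has at most $q^S$ states. At step $t$ it receives a fresh sequence. Its next state is an arbitrary function of that sequence, its current state, $t$ and a random seed. Predictions are arbitrary functions of the final state, the seed and the test input.

Only what is carried between sequences counts toward $S$. The definition includes any network trained by SGD or Adam whose parameters, optimizer state and gradient accumulator fit in $S\log_2q$ bits.

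**Metrics.** The *weights score* is the probability of predicting $v^{(e)}$ from a fresh image and a uniform index $e$. The *accuracy* is the probability of predicting the last label of a fresh sequence. Chance level is $1/n_v$ for both.

The *plateau length* $N^*(S,P)$ is the least $N$ for which some learner of size $S$, trained on $N$ sequences, brings either metric to at least $1/n_v+0.1$. Any test distribution of maps may be used. Our upper bounds achieve more: a learner *learns the task* if it recovers all detectors with probability at least $0.9$.

## 4. Learning plateaus and model size

### 4.1 Measuring complexity

The relevant property of $P$ is
$$\epsilon(P)=\max_{v,y}\ \Pr_{m\sim P}[m(v)=y]\ \in\ [1/n_v,\,1].$$
If $P$ has entropy $H$, some map has probability at least $\exp(-H)$. Hence
$$1/\epsilon(P)\le\min\{\exp(H),\,n_v\}.\tag{1}$$
Equality holds when $P$ is uniform on $K\le n_v$ cyclic shifts, or on a union of cosets of the group of cyclic shifts.

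### 4.2 The critical size

**Theorem 4.1.** Let $L\le d/30$ and let $P$ be arbitrary. Put $\epsilon=\epsilon(P)$ and $\rho=d^2/(\epsilon S)$.

**(a)** The plateau length satisfies
$$N^*(S,P)+1\ \ge\ \frac1{50}\,\min\{\rho/10^4,\ q\}^{\,d/(60L)} .$$
This remains true if the learner is told $e_h$ for every training sequence. With $\epsilon$ replaced by $1$, it remains true if the learner is also told all training maps and factor values, and $P$ changes on any fixed schedule.

**(b)** There is a constant $C=C(n_e)$ such that, for every $S\ge Cd^2$, some learner of size $S$ learns the task from at most
$$C\,\frac{n_vd}{\epsilon}\,\max\{1,C\rho\}^{2d}$$
sequences.

We say that a training method has *critical size* $\Theta(S^*)$ if there are constants $c,C>0$, depending only on $n_e$, such that:

- some learner of size $CS^*$ learns the task from $O(n_v^2d)$ sequences;
- at size $cS^*$, the plateau length is at least $2^{d/(60L)}/50-1$.

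By Theorem 4.1, training on $P$ has critical size $\Theta(d^2/\epsilon(P))$.

**Dependence on entropy.** Consider the distributions with equality in (1). Let $S=sd^2$ with $s\ge C$, and let $d$ grow with the other parameters fixed. While $\exp(H)\le s/C$, the plateau length is $O(d)$. Once $\min\{\exp(H),n_v\}\ge10^5s$, the theorem gives
$$\log N^*=\Theta\big(d\,(\min\{H,\log n_v\}-\log s)\big),$$
with constants depending on $L$ and $n_e$. Up to these constants, the exponent is flat at low entropy, then rises, then saturates. This resembles the curve measured by Fu et al.

### 4.3 An exact scaling law

For fixed $d$ we can determine the plateau length itself.

**Theorem 4.2.** Let $L<d$ with $L\nmid d$, and put $h=\lfloor d/L\rfloor$. There is $C=C(d,n_e)$ with the following property. Suppose that $q\ge n_v^{C}$ and that $P$ is uniform on $K$ maps with $\epsilon(P)\le4/K$. Then, for all $C\le S\le K$,
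$$\frac1C\Big(\frac KS\Big)^{h}\ \le\ N^*(S,P)+1\ \le\ C\Big(\frac KS\Big)^{h}.$$

The condition on $P$ holds for any $K\le n_v$ cyclic shifts. It also holds with probability $1-o(1)$, as $n_v\to\infty$, for $K\le\sqrt{n_v}$ random maps. Indeed, five of them agree at some value with probability at most $n_v^2(K/n_v)^5$.

Here $K=\exp(H)$. One bit of label entropy therefore has the same effect on the law as halving the model. Taking $L=2$ and $d=2h+1$ gives any positive integer exponent $h$.

## 5. Breaking Through Learning Plateaus

**Corollary 5.1.** For $L\le d/30$, the critical sizes are as follows.

| Training method | Critical size |
|---|---|
| $D_{\rm rnd}$ | $\Theta(n_vd^2)$ |
| $D_{\rm rnd}$ with context loss ($e_h$ revealed) | $\Theta(n_vd^2)$ |
| Each sequence from $D_{\rm fix}$ with probability $\alpha$, otherwise from $D_{\rm rnd}$ | $\Theta\big(d^2/(\alpha+1/n_v)\big)$ |
| Warm-up on $Cn_vd$ sequences from $D_{\rm fix}$ | $\Theta(d^2)$ |
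| $D_{\rm rnd}$ with weights loss (factor values revealed) | $\Theta(d^2)$ |
| $e_h$, $m$ and all factor values revealed | $\Theta(d^2)$ |

*Proof.* The mixture has $\epsilon=\alpha+(1-\alpha)/n_v$. All the lower bounds now follow from Theorem 4.1(a), and the first three upper bounds follow from Theorem 4.1(b). For warm-up, apply (b) to $D_{\rm fix}$ and then freeze the state. In the last two rows, the learner can relabel its data with a fixed map and do the same. ∎

**Warm-up and mixed training.** With warm-up or an equal mixture, size $O(d^2)$ and $O(n_vd)$ sequences suffice. Without them, even a learner $\Omega(n_v)$ times larger stays on the plateau for $2^{\Omega(d/L)}$ sequences. The saving in size can thus be arbitrarily large, together with an exponential saving in training time.

**Extra losses.** The weights loss gives the same saving. The context loss changes the critical size by at most a constant factor. The last row shows that no auxiliary target computed from the latent variables can improve on the three remedies by more than a constant factor in size.

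## 6. Discussion

**Q1: Does entropy determine the plateau?** It determines the worst-case critical size through (1), but not the critical size of a given distribution. The equal mixture has entropy at least $\frac12\log n_v!$ and critical size $\Theta(d^2)$. The $n_v$ cyclic shifts have entropy only $\log n_v$ and critical size $\Theta(n_vd^2)$.

**Q2: Why is a large model needed when the solution is small?** The detectors occupy only $n_ed$ field elements. The rest of the state holds evidence that cannot yet be interpreted. Recognizing a detector takes about $d$ objects, each patch costs about $d$ field elements, and a patch chosen without the detector is an object with probability at most about $\epsilon$. The product is $d^2/\epsilon$.

## 7. Conclusion

On the task constructed here, random label maps create a plateau that no one-pass optimizer can remove below a critical size. The remedies of Fu et al. lower that size by a factor $\Theta(n_v)$, and further supervision with latent variables cannot lower it by more than a constant.

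## 8. Limitation

The images are algebraic and the constants are large, so the results do not explain the measurements on Shapes3D quantitatively. The lower bounds assume fresh data, whereas Fu et al. train for many epochs. Our learners may use exhaustive search within a step, and we do not show that SGD on a Transformer matches them. Theorem 4.1 leaves a factor $O(L)$ in the exponent of the plateau length. Theorem 4.2 has the exact exponent, but its constants depend on $d$.

## Appendix A. Comparing a learner with stored patches

**Notation.** In this appendix $q$ is any prime power. Let $I_1,\dots,I_{N+1}$ be independent random subsets of $[n]$, each of size at most $L$, with otherwise arbitrary laws. At step $t$, a machine receives $n$ patches $Z_t=(Z_{t,j})_{j\in[n]}$. There are two input distributions.

- In the *null stream*, all patches are uniform and independent of each other and of the sets $I_t$.
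- In the *planted stream*, one uniform $w\in\mathbb F_q^d$ is drawn. For each $j\in I_t$, the patch $Z_{t,j}=(a,b)$ is replaced by $(a,\langle a,w\rangle)$.

The machine is deterministic. Its state $\theta_t$ is a function of $(t,\theta_{t-1},Z_t)$, with $\theta_0$ fixed. Each of $\theta_1,\dots,\theta_N$ takes at most $q^S$ values. Let $\mathrm{Adv}$ be the total variation (TV) distance between the laws of its output $\theta_{N+1}$ on the two streams.

Write $I=\{(t,j):t\le N,\ j\in I_t\}$, and define
$$\pi(M,k)=\max_{J\subseteq[N]\times[n],\ |J|\le M}\Pr\big[\,|I\cap J|\ge k\,\big].$$
This is the best chance of catching $k$ planted patches in $M$ positions chosen in advance.

**Proposition A.1.**

**(a)** If $k$ is an integer with $L\le k\le d/30$, and $1\le S\le k^2q^k$, then
$$\mathrm{Adv}\le(N+1)\big(\pi(S/k,\,k)+4q^{-k}\big).$$

**(b)** If $L<d$, then
$$\mathrm{Adv}\le(N+1)\big(\pi(2d(S+1),\,d-L)+3(Nn+1)^{d/2}q^{-1/4}\big).$$

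### A.1 Proof sketch

We run the machine on the null stream and keep a ledger of the equations that would have been planted. After each step we erase equations whose removal barely changes the joint law of the state and the secret. While the ledger is small, new planted equations look uniform. It remains to bound the chance that the ledger becomes large. The two parts use different erasure rules.

### A.2 Useful lemmas

A *system* is a subspace $W\subseteq\mathbb F_q^{d+1}$ on which $(a,b)\mapsto a$ is injective. It has $q^{d-\dim W}$ solutions. Let $\mu_W$ be the uniform law on them.

A *ledger* is a sequence of systems $W_0=0,W_1,\dots,W_N$ defined on the null stream, where $W_t$ is a function of $(Z_{\le t},I_{\le t})$. Step $t$ is *regular* if the $a$-parts of $(Z_{t,j})_{j\in I_t}$ are linearly independent modulo the $a$-parts of $W_{t-1}$. Put
$$W_t^+=W_{t-1}+\operatorname{span}\{Z_{t,j}:j\in I_t\}$$
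at a regular step, and $W_t^+=0$ otherwise. Let $\nu_t$ and $\nu_t^+$ be the laws of $(\theta_t,w)$ when $w$ is drawn from $\mu_{W_t}$ and $\mu_{W_t^+}$, respectively.

**Lemma A.2.** If $\dim W_t\le r-L$ always, then
$$\mathrm{Adv}\le(N+1)q^{r-d}+\sum_{t=1}^N\mathrm{TV}(\nu_t^+,\nu_t).$$

*Proof.* Let $\lambda_t$ be the law of $(\theta_t,w)$ on the planted stream. The sets $I_t$ are independent, so $\lambda_t=\lambda_{t-1}\mathcal K_t$ for a Markov kernel $\mathcal K_t$. Also $\lambda_0=\nu_0$.

Apply $\mathcal K_t$ to $\nu_{t-1}$. Condition on $\theta_{t-1}$, $W_{t-1}$, $I_t$, the $a$-parts of $Z_t$, and the unplanted patches of $Z_t$. These have the same joint law as in the null process. At a regular step, the remaining $b$-parts are uniform, and given them $w$ has law $\mu_{W_t^+}$.

A step is irregular with probability at most $\sum_{i=0}^{r-1}q^{i-d}\le q^{r-d}$. Hence $\mathrm{TV}(\nu_{t-1}\mathcal K_t,\nu_t^+)\le q^{r-d}$. Kernels do not increase TV, so the triangle inequality bounds $\mathrm{TV}(\lambda_{N+1},\nu_{N+1}^+)$ by the stated quantity. The first marginal of $\nu_{N+1}^+$ is the null law of the output. ∎

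**Lemma A.3.** Let $W$ be a random system of dimension at most $3k$. There is a map $\sigma$ with $\sigma(W)\subseteq W$, taking at most $q^{17k^2}$ values, such that
$$\mathrm{TV}\big(\mathbb E\mu_W,\ \mathbb E\mu_{\sigma(W)}\big)\le2q^{-k}.$$

*Proof.* Let $\mathcal R$ be the event that $\sigma(W)$ has not yet been defined. While $\Pr[\mathcal R]\ge q^{-k}$, choose a maximal subspace $U$ with
$$\Pr[U\subseteq W\mid\mathcal R]\ge q^{-5k\dim U}.$$
The zero subspace qualifies, so $U$ exists, and $\dim U\le3k$. Set $\sigma(W)=U$ on the part $\mathcal R\cap\{U\subseteq W\}$. Each round removes probability at least $q^{-k-15k^2}$. Set $\sigma(W)=0$ on the final remainder. This gives the bound on the number of values.

Fix a part, and let $W,W'$ be independent draws from it. By maximality, each $z\notin U$ lies in $W'$ with probability less than $q^{-5k}$. The inner product of the densities of $\mu_W$ and $\mu_{W'}$ in $L^2(\mu_U)$ is either $0$ or
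$$q^{\dim(W\cap W')-\dim U}\le1+|(W\cap W')\setminus U|.$$
Taking expectations, the mixture on this part has $\chi^2$-divergence at most $q^{3k}q^{-5k}$ from $\mu_U$. Its TV distance is therefore at most $q^{-k}$. The remainder contributes at most another $q^{-k}$. ∎

**Lemma A.4.** Fix $t\le N$. Outside a set of null probability at most $1/q$, the values of $Z_{\le t}$ can be partitioned into cells. Each cell $\Gamma$ has a set $J_\Gamma$ of at most $2d(S+1)$ positions such that:

1. $\theta_t$ and $Z_{J_\Gamma}$ are constant on $\Gamma$;
2. for every set $B$ of other positions, the density of $Z_B$ given $\Gamma$, relative to uniform, is at most $q^{|B|/(2d)}$.

*Proof.* Put $\delta=1/(2d)$. For each value of $\theta_t$, let $\mathcal R$ be the set of prefixes that lead to it and are not yet in a cell. While $\Pr[\mathcal R]\ge q^{-S-1}$, choose a maximal set $J$ for which some value $z_J$ satisfies
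$$\Pr[Z_J=z_J\mid\mathcal R]\ge q^{-(d+1-\delta)|J|}.$$
Make $\mathcal R\cap\{Z_J=z_J\}$ a cell. Maximality gives property 2. Since $\Pr[Z_J=z_J]=q^{-(d+1)|J|}$, we have $\delta|J|\le S+1$. The remainders have total probability at most $q^Sq^{-S-1}$. ∎

### A.3 Proof of Proposition A.1(a)

Assume $N\le q^k$, since otherwise the bound is trivial. Write $\pi=\pi(S/k,k)$.

**The ledger.** Proceed by induction on $t$. For each state $\theta$, apply Lemma A.3 to the law of $W_t^+$ given $\theta_t=\theta$. Call the resulting map $\sigma_{t,\theta}$. Set $W_t=\sigma_{t,\theta_t}(W_t^+)$ if this space has dimension below $2k$. Otherwise declare an *overflow* and set $W_t=0$.

Then $\dim W_t^+\le3k$, and
$$\mathrm{TV}(\nu_t^+,\nu_t)\le2q^{-k}+\Pr[\text{overflow at }t].$$
By Lemma A.2 with $r=3k$, it suffices to prove, for each $T\le N$, that
$$\Pr[\text{overflow at }T]\le\pi+q^{-k}.\tag{2}$$

The maps $\sigma_{t,\theta}$ are now fixed. For a given null stream $Z$, each pattern $I$ determines a ledger $W_t(I)$ and a space $X(I)=\sigma_{T,\theta_T}(W_T^+(I))$. The state $\theta_T$ depends only on $Z$.

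**Step 1: an overflow produces linear relations.** For a subspace $X\subseteq\mathbb F_q^{d+1}$, define
$$\Lambda_t(I,X)=\Big\{u\in\mathbb F_q^n:\ \operatorname{supp}u\subseteq I_t,\ \ \sum_ju_jZ_{t,j}\in W_{t-1}(I)+X\Big\}.$$
Let $\Lambda(I,X)=\bigoplus_{t\le T}\Lambda_t(I,X)$, a subspace of $\mathbb F_q^{[T]\times[n]}$ supported on $I$.

Modulo $W_{t-1}$, every element of $W_t^+\cap X$ equals $\sum_ju_jZ_{t,j}$ for some $u\in\Lambda_t$. Thus
$$\dim(W_t^+\cap X)\le\dim(W_{t-1}\cap X)+\dim\Lambda_t.$$
Since $W_t\subseteq W_t^+$, summing gives $\dim(W_T^+\cap X)\le\dim\Lambda(I,X)$. In particular, an overflow at $T$ implies $\dim\Lambda(I,X(I))\ge2k$.

**Step 2: frequent overflows produce many independent relations.** Let $p(Z)=\Pr[\text{overflow at }T\mid Z]$ and $R=\lceil S/k^2\rceil\le q^k$. Draw independent copies $I^1,\dots,I^R$ of $I$, run them on the same $Z$, and put
$$\mathcal C_i=\sum_{j\le i}\Lambda(I^j,X(I^j)).$$

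Condition on $Z,I^1,\dots,I^{i-1}$, and suppose $\dim\mathcal C_{i-1}\ge(i-1)k$. Choose a subspace $\mathcal C'\subseteq\mathcal C_{i-1}$ of dimension exactly $(i-1)k\le S/k$. There is a set $J$ of $\dim\mathcal C'$ coordinates such that projection to $J$ is injective on $\mathcal C'$. The vectors of $\mathcal C'$ supported on $I^i$ therefore form a space of dimension at most $|I^i\cap J|$.

With probability at least $p(Z)-\pi$, the pattern $I^i$ overflows at $T$ and has $|I^i\cap J|<k$. In that case, Step 1 gives
$$\dim\mathcal C_i\ge(i-1)k+2k-k=ik.$$
Iterating and averaging over $Z$,
$$\Pr[\dim\mathcal C_R\ge Rk]\ \ge\ \mathbb E\big[(p(Z)-\pi)_+^R\big].\tag{3}$$

**Step 3: many independent relations are unlikely.** Now fix the patterns $I^1,\dots,I^R$ and subspaces $X^1,\dots,X^R$ of dimension at most $3k$. Leave $Z$ random. Put
$$g_t=\dim\sum_{i\le R}\Lambda_t(I^i,X^i),$$
which is a function of $Z_{\le t}$. Given $Z_{<t}$, each space $W_{t-1}(I^i)+X^i$ is fixed and has dimension at most $5k$.

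If $g_t\ge g$, there are $g$ linearly independent vectors $u$, each lying in some $\Lambda_t(I^i,X^i)$. There are at most $(Rq^k)^g$ choices of indices $i$ and of vectors supported on the corresponding $I^i_t$. For linearly independent $u$, the sums $\sum_ju_jZ_{t,j}$ are independent and uniform. Hence
$$\Pr[g_t\ge g\mid Z_{<t}]\le(Rq^{6k-d})^g.$$
There are at most $N^{Rk}$ ways to split $Rk$ into $T$ nonnegative integers. Using $N,R\le q^k$ and $d\ge30k$,
$$\Pr\Big[\sum_{t\le T}g_t\ge Rk\Big]\le(NRq^{6k-d})^{Rk}\le q^{-22k^2R}.$$

The actual spaces $X(I^1),\dots,X(I^R)$ all lie in the image of one map $\sigma_{T,\theta}$. The number of possible tuples is thus at most $q^Sq^{17k^2R}\le q^{18k^2R}$. For the actual tuple, $\dim\mathcal C_R=\sum_tg_t$. A union bound gives
$$\Pr[\dim\mathcal C_R\ge Rk]\le q^{-4k^2R}.$$
By (3) and Jensen's inequality, $\mathbb E(p(Z)-\pi)_+\le q^{-4k^2}$. This proves (2). ∎

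### A.4 Proof of Proposition A.1(b)

**The ledger.** We take $W_t$ to be the span of the patches in a set of positions $A_t$, starting from $A_0=\emptyset$. Put $A_t^+=A_{t-1}\cup(\{t\}\times I_t)$ at a regular step, and $A_t^+=\emptyset$ otherwise.

Let $J_t=J_\Gamma$, where $\Gamma$ is the cell of Lemma A.4 containing $Z_{\le t}$. Let $J_t=\emptyset$ if there is no such cell. Set $A_t=A_t^+\cap J_t$ if this set has fewer than $d-L$ elements. Otherwise declare an overflow and set $A_t=\emptyset$.

Then $|A_t^+|\le d-1$, and Lemma A.2 applies with $r=d-1$. We have $A_t^+\subseteq I$, and $J_t$ is independent of $I$ on the null stream. An overflow therefore has probability at most $\pi(2d(S+1),d-L)$.

**The error from erasing.** Condition on a cell $\Gamma$ and on $A_t^+=A$. Let $\beta_A=\Pr[A_t^+=A\mid\Gamma]$ and $B=A\setminus J_\Gamma$. Both $\theta_t$ and $U=\operatorname{span}Z_{A\cap J_\Gamma}$ are now fixed. By Lemma A.4, the conditional density $\phi$ of $Z_B$ satisfies
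$$\|\phi\|_2^2\le\|\phi\|_\infty\le q^{1/2}/\beta_A.$$

The $a$-parts of $Z_A$ are linearly independent. Hence the density of $\mu_{W_t^+}$ relative to $\mu_U$, at the point $w$, is
$$f_w(Z_B)=q^{|B|}\,\mathbf 1[w\text{ satisfies every patch of }Z_B].$$
Two distinct vectors both satisfy a uniform patch with probability $q^{-2}$. The functions $f_w-1$ are therefore orthogonal under the uniform law, with squared norms at most $q^{|B|}$. By Bessel's inequality,
$$\chi^2\big(\mathbb E\mu_{W_t^+}\,\big\|\,\mu_U\big)=q^{\dim U-d}\sum_{w\text{ solves }U}\langle\phi,f_w-1\rangle^2\le q^{|A|-d}\|\phi\|_2^2\le\frac{q^{-1/2}}{\beta_A}.$$

There are at most $(Nn+1)^d$ sets $A$. By Cauchy–Schwarz, the average TV distance is at most
$$q^{-1/4}\sum_A\sqrt{\beta_A}\le q^{-1/4}(Nn+1)^{d/2}.$$
Add the overflow probability, the probability $1/q$ of lying in no cell, and the term $q^{r-d}=1/q$ from Lemma A.2. Summing over the steps proves the claim. ∎

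## Appendix B. Proofs of the lower bounds

**Reduction to a planted stream.** Condition on the test concerning factor $e$. Also condition on:

- the learner's seed and the other detectors;
- the hidden factor, the labels and all rows other than $e$ in every training sequence;
- all test variables except the contents of the patches in row $e$.

The patches in row $e$ now form a planted stream with $n=Ln_v$. The test input is step $N+1$, padded if it is a single image. The learner becomes a deterministic machine whose output is its prediction.

The sets $I_t$ are independent. In a training sequence with $e_h=e$, the labels are uniform and independent of $m$. Column $v$ of an image labelled $y$ is then planted with probability $\Pr[m(v)=y]\le\epsilon$. If $e_h\ne e$, this probability is $1/n_v\le\epsilon$. Thus every position belongs to $I$ with probability at most $\epsilon$. If the training maps and factor values are revealed, condition on them too and use $\epsilon=1$.

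Replace row $e$ throughout by the null stream, and average over the conditioned variables. The test target is then uniform and independent of everything the learner sees. Both metrics are therefore at most $1/n_v$ plus any uniform bound on $\mathrm{Adv}$. To leave the plateau, that bound must be at least $0.1$.

**Proof of Theorem 4.1(a).** Let $\beta=\min\{\rho/10^4,q\}$. We may assume $\beta>1$. Put $k=\lfloor d/30\rfloor$, so that $k\ge L$ and $k\ge d/60$. Since $S<n_vd^2/10^4\le k^2q$, Proposition A.1(a) applies.

For $|J|\le S/k$, the variable $|I\cap J|$ is a sum of independent variables in $[0,L]$, with total mean at most $\epsilon S/k$. The Chernoff bound gives
$$\pi(S/k,k)\le(\mathrm e\,\epsilon S/k^2)^{k/L}\le(10^4/\rho)^{k/L}\le\beta^{-k/L}.$$
Also $q^{-k}\le\beta^{-k/L}$. Leaving the plateau thus requires $5(N+1)\beta^{-k/L}\ge0.1$, which gives the claim. ∎

**Proof of the lower bound in Theorem 4.2.** Since $1/n_v\le\epsilon\le4/K$ and $S\ge4$, we have $K/S\le n_v$. We may therefore assume $N+1\le n_v^d$. For $q\ge n_v^C$ with $C$ large, the error term in Proposition A.1(b) then contributes at most $0.05$ in total.

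Because $L\nmid d$, we have $d-L>(h-1)L$. The event $|I\cap J|\ge d-L$ thus requires $I$ to meet $J$ at $h$ or more distinct steps. Meetings at different steps are independent, and their probabilities sum to at most $\epsilon|J|$. Hence
$$\pi(2d(S+1),d-L)\le\big(8d(S+1)/K\big)^h.$$
Leaving the plateau requires $N+1\ge0.05\,(K/(16dS))^h$. ∎

## Appendix C. Construction of the learners

**Proof of Proposition 3.2.** In row $e$, choose the first patch satisfied by $w_e$. A patch other than the object passes this test with probability $1/q$. This gives the first claim and the last error term.

Given correct factor values, choose a factor whose values match the context labels under some permutation. Copy the label of a context image that agrees with the query on this factor. A given wrong factor matches with probability at most $n_v!\,n_v^{-(L-1)}$. The query's value of the true factor is absent from the context with probability $(1-1/n_v)^{L-1}$. ∎

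**Common procedure.** Both learners treat the rows in turn, using independent trials. A trial collects patches from the current row $e$ and accepts a vector that satisfies enough of them. If there is none, it discards the patches and starts again. Holding up to $M$ patches and the detectors found so far takes size at most $M(d+1)+n_ed+1$.

Suppose that a trial has mean length $\ell$, contains enough objects with probability at least $s$, and admits a wrong vector with probability at most $f\le s/(20n_e)$. The expected number of trials is at most $n_e/s$. A wrong vector is therefore accepted with probability at most $0.05$. By Wald's identity and Markov's inequality, the task is learned from $20n_e\ell/s$ sequences.

Both learners choose positions without looking at patch contents. A fixed $w'\ne w_e$ thus satisfies the collected patches independently, each with probability $1/q$, whether or not they are objects.

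**Proof of Theorem 4.1(b).** Let $(v_0,y_0)$ attain $\epsilon$. Put $p=\epsilon/n_e$ and
$$M=\min\{\lceil8d/p\rceil,\ \lfloor S/(4d)\rfloor\}.$$
For $C$ large, $M\ge2d$ and the state fits in size $S$.

Whenever the first image of a sequence has label $y_0$, store its patch $(e,v_0)$. Each stored patch is independently an object with probability at least $p$. After $M$ patches, accept a vector that satisfies at least $2d$ of them. The mean trial length is $\ell=n_vM$.

If $Mp\ge4d$, there are at least $2d$ objects with probability at least $1/2$. Otherwise, form $2d$ disjoint groups of at least $M/(4d)$ patches. Each contains an object with probability at least $1-\exp(-Mp/(4d))\ge Mp/(8d)$. In both cases we may take
$$s=\tfrac12\min\{1,\ Mp/(8d)\}^{2d}.$$

A union bound gives
$$f\le q^d\binom M{2d}q^{-2d}\le\Big(\frac{\mathrm eM}{2d}\Big)^{2d}q^{-d}.$$
Since $M\le9d/p$ and $1/p\le n_en_v$,
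$$f/s\le2\big((13n_en_v)^2/q\big)^d\le1/(20n_e).$$
Finally, $8d/(Mp)\le\max\{1,64n_e\rho\}$. Substituting into $20n_e\ell/s$ gives the stated number of sequences. ∎

**Proof of the upper bound in Theorem 4.2.** Choose $K'=\lfloor S/(2d(d+1))\rfloor$ of the $K$ maps. A trial has $\ell=h+1$ sequences. In each of the first $h$, store every patch of row $e$ that would be an object under one of the chosen maps. This requires at most $hLK'\le dK'$ patches, so the state fits in size $S$.

On receiving the last sequence, examine the stored patches together with all of its patches in row $e$. Accept a vector that satisfies at least $d+1$ of them.

With probability $s=(K'/(n_eK))^h$, each of the first $h$ sequences has $e_h=e$ and uses a chosen map. The examined patches then include $(h+1)L\ge d+1$ objects. At most $2dn_v$ patches are examined, so
$$f\le q^d(2dn_v)^{d+1}q^{-d-1}.$$
Since $s\ge(4n_en_v)^{-d}$, we have $f\le s/(20n_e)$ when $q\ge n_v^C$ and $C$ is large. The task is learned from $20n_e(h+1)/s=O((K/S)^h)$ sequences. ∎
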